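\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\cM}{{\cal M}}
\newcommand{\cE}{{\cal E}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Learning with an unknown design -- restoring half of the gaussian complexity barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the learner knows the $L_2$ metric, the error rate of a convex subgaussian class with independent noise is governed by `local' entropy and not by `global' gaussian averages. We study what happens when the metric is not known. For every centrally-symmetric convex body, and a gaussian design whose covariance is an unknown rank-one perturbation of the identity, we show that the optimal error is the maximum of the \emph{global} quadratic fixed point and the \emph{local} multiplier one. The upper bound holds for every unknown subgaussian design. Local entropy counts the labels that are needed, while the gaussian average counts the sample points, labelled or not. For procedures that may leave the class we obtain matching bounds in terms of a third fixed point, defined by a signal detection problem.
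\end{abstract}

\section{Introduction} \label{sec:intro}

This article concerns prediction with the squared loss when the distribution of the design is not known. Let $F$ be a convex, centrally-symmetric class of functions on a probability space $(\Omega,\mu)$ and let $X$ be distributed according to $\mu$. The target is $Y=f_0(X)+W$, where $f_0 \in F$ and $W$ is independent of $X$, has mean zero and satisfies $\|W\|_{L_2} \leq \sigma$. The excess risk of a function $f$ is then $\|f-f_0\|_{L_2(\mu)}^2$.

To keep information on $f_0$ apart from information on $\mu$, we allow some of the sample to be unlabelled.

\begin{Definition}
Let $1 \leq N \leq M$. The data consist of independent points $X_1,\dots,X_M$ and of the labels $Y_1,\dots,Y_N$. A procedure maps the data, and possibly an independent random seed, to a function $\hat f$. It is \emph{proper} if $\hat f$ always belongs to $F$. It has \emph{accuracy} $r^2$ in a family of problems if in each of them $\|\hat f-f_0\|_{L_2(\mu)} \leq r$ with probability at least $7/8$.
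\end{Definition}

The setting of \cite{LM,Men} is that of proper procedures with $M=N$. As in those articles, $F$ is called $L$-subgaussian if $\|f\|_{L_p} \leq L\sqrt{p}\|f\|_{L_2}$ for all $f \in F$ and $p \geq 2$, and the canonical gaussian process $(G_f)_{f \in F}$ is bounded.

Let $D$ be the unit ball of $L_2(\mu)$, and put $F_r=F \cap rD$ and $w(U)=\E\sup_{f \in U}|G_f|$. Let $\cM(U,rD)$ be the largest cardinality of an $r$-separated subset of $U$.

\begin{Definition} \label{def:fixed}
The local entropy of $F$ is $H(r)=\max\{1,\log \cM(F_r,(r/8)D)\}$. For $k>0$ set
\begin{align*}
\gamma_Q(k) & =\inf\{r>0 : H(r) \leq k\}, \\
\gamma_M(k) & =\inf\{r>0 : \sigma^2H(r) \leq kr^2\}, \\
r_Q(k) & =\inf\{r>0 : w(F_r) \leq r\sqrt{k}\}, \\
r_M(k) & =\inf\{r>0 : \sigma w(F_r) \leq r^2\sqrt{k}\},
\end{align*}
and $\gamma(k)=\max\{\gamma_Q(k),\gamma_M(k)\}$, with $\inf\emptyset=\infty$.
\end{Definition}

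Up to normalization and the truncation of $H$ at $1$, these are the `local' and `global' parameters of \cite{Men}. Lecu\'e and Mendelson \cite{LM} showed that, for subgaussian noise, empirical risk minimization (ERM) in $F$ has an error of order at most $\max\{r_Q^2(cN),r_M^2(cN)\}$. Mendelson \cite{Men} broke this `gaussian complexity barrier': apart from a negligible term, ERM in a separated subset of $F$ has an error of order at most $\gamma^2(cN)$, which can be far smaller.

The two procedures do not use the same information. ERM in $F$ needs only the data, whereas the separated set is constructed from the metric of $L_2(\mu)$.

\begin{Question} \label{qu:main}
Can the barrier be broken by a learner who does not know $\mu$? If not, which parameters determine the error?
\end{Question}

The two halves of the barrier behave differently. A simple argument shows that $r_M$ can always be dispensed with.

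\begin{Theorem} \label{thm:general}
For every $L \geq 1$ there is a constant $c=c(L)$ for which the following holds. There is a proper procedure, which is given only $F$, a number $r>0$ and the data, that has accuracy $(12r)^2$ whenever $F$ is $L$-subgaussian with respect to $\mu$ and
\begin{equation} \label{eq:conditions}
H(r) \leq cN\min\{1,r^2/\sigma^2\} \qquad {\rm and} \qquad w(F_r) \leq r\sqrt{cM}.
\end{equation}
If $\mu$ is known, the second condition may be dropped.
\end{Theorem}

Our main result is that $r_Q$ cannot be dispensed with. This is so for every convex body, even if there is no noise and the design is gaussian with a single unknown direction.

Let $T \subset \R^n$ be a centrally-symmetric convex body and let $F=\{\inr{t,\cdot} : t \in T\}$. For $v \in \R^n$ let $\mu_v$ be the centred gaussian measure with covariance $I+vv^\top$, and let $W$ be centred gaussian with variance $\sigma^2 \geq 0$. In this model, the parameters of Definition \ref{def:fixed} are computed for $\mu_0$, that is, in the Euclidean metric on $T$.

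\begin{Definition}
Consider the family of problems given by all $v \in \R^n$ and all $f_0 \in F$. Let $\cE_{\rm prop}$ be the infimum of the accuracies of proper procedures, and let $\cE_{\rm all}$ be the infimum over all procedures. Let $\cE_{\rm known}$ be the infimum over proper procedures that are told $v$. In each case the procedure knows $T$ and $\sigma$.
\end{Definition}

A known perturbation of rank one is harmless. The rate is the one found in \cite{Men}:
\begin{equation} \label{eq:known}
c_1\gamma^2(c_2N) \leq \cE_{\rm known} \leq c_3\gamma^2(c_4N).
\end{equation}
A proof of \eqref{eq:known} will be obtained along the way. An unknown perturbation has a very different effect.

\begin{Theorem} \label{thm:proper}
There are absolute constants $c_1,\dots,c_4$ such that for every $T$, $\sigma \geq 0$ and $N \leq M$,
$$
c_1\max\{\gamma^2(c_2N),r_Q^2(c_2M)\} \leq \cE_{\rm prop} \leq c_3\max\{\gamma^2(c_4N),r_Q^2(c_4M)\}.
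$$
\end{Theorem}

As in \cite{Men}, the bounds match up to absolute factors in the error and in the sample size. By Sudakov's inequality $r_Q$ dominates $\gamma_Q$, so for $M=N$ the answer to Question \ref{qu:main} is the mixed pair $\max\{r_Q^2,\gamma_M^2\}$. In terms of sample complexity, and up to absolute factors in $r$, an accuracy of $r^2$ costs
$$
N \sim H(r)\left(1+\frac{\sigma^2}{r^2}\right) \ \mbox{ labels} \qquad {\rm and} \qquad M \sim N+\frac{w^2(F_r)}{r^2} \ \mbox{ points}.
$$

One may ask whether $r_Q$ appears only because the output must lie in $F$. Leaving the class does help, but in general it does not recover the local rate. To say exactly how much it helps, let $g$ be a standard gaussian vector in $\R^n$, and put $T_r=T \cap rB_2^n$ and $h_A(u)=\sup_{t \in A}|\inr{u,t}|$.

\begin{Definition}
The detection radius $\rho_k(A)$ of $A \subset \R^n$ is the infimum of all $\rho>0$ for which there is a test $\phi:\R^n \to [0,1]$ with
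$$
\E\phi(g) \leq e^{-k}, \qquad {\rm and} \qquad \E\phi(u+g) \geq 1/2 \ \mbox{ whenever } \ h_A(u) \geq \rho.
$$
Set $d_Q(k)=\inf\{r>0 : \rho_k(T_r) \leq 3r\sqrt{k}\}$.
\end{Definition}

We call the two expectations the size and the power of $\phi$. Thresholding $h_{T_r}$ gives $d_Q(k) \leq r_Q(k)$, see \eqref{eq:test}, but other tests may be much better.

\begin{Theorem} \label{thm:all}
There are absolute constants $c_1,\dots,c_4$ such that for every $T$, $\sigma \geq 0$ and $N \leq M$,
$$
c_1\max\{\gamma^2(c_2N),d_Q^2(c_2M)\} \leq \cE_{\rm all} \leq c_3\max\{\gamma^2(c_4N),d_Q^2(M)\}.
$$
The upper bound is attained by a procedure whose output is a linear functional.
\end{Theorem}

The three rates are distinct (see Section \ref{sec:remarks}). For ellipsoids with semi-axes $(a_j)$, the errors $\cE_{\rm known}$, $\cE_{\rm all}$ and $\cE_{\rm prop}$ tend to zero uniformly in the dimension exactly when $(a_j)$ belongs to $c_0$, $\ell_4$ and $\ell_2$, respectively. For $B_p^n$ with $1<p<2$, the example used in \cite{Men}, a small constant accuracy takes $O(\log n)$ points if $v$ is known and polynomially many if it is not.

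\vskip0.3cm

Let us compare these results with earlier work. Entropic descriptions of minimax rates go back to Le Cam and Birg\'e; see \cite{YB}, and \cite{Ney,PZ} for convex sets in the gaussian sequence model. There the metric is given. Bartl and Mendelson \cite{BM} assume that it is known up to a constant factor, and reach gaussian fixed points in heavy-tailed problems. Nets in the empirical metric, which we use for Theorem \ref{thm:general}, are a standard device; in \cite{RST} they yield bounds for bounded classes in terms of empirical entropy.

In classification, examples showing that knowledge of $\mu$ can matter appear in \cite{DKRZ,GPS}. For ellipsoids, square summability is the threshold for worst-case recovery from gaussian measurements \cite{HKNPU}, and negative ridge regularization is known to help under some spiked covariances \cite{TB}. Reductions from spike detection to sparse regression were used in \cite{BDT,KKMR} to give evidence of computational hardness. We know of no earlier result that determines the error under an unknown design for every convex body.

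\subsection{The idea of the proof of the lower bounds}

A sample from $\mu_v$ may be written as
\begin{equation} \label{eq:factor}
X_i=Z_i+\xi_iv,
\end{equation}
where $Z_i \in \R^n$ and $\xi_i \in \R$ are independent and standard gaussian. When $r_Q$ is much larger than $\gamma_Q$, the gaussian average is carried by vectors whose length is at most of order $\gamma_Q$. If $t_0$ is such a vector and $a=\inr{v,t_0}$ is large, then $\inr{t_0,X_i}$ is close to $a\xi_i$. To predict, the learner has to find the hidden factor. The proof has three steps.

\begin{description}
\item{$\bullet$} Exact labels might reveal much about $v$. To exclude this, we add to $t_0$ a small random element of $T$ with a self-similar law. It acts as noise, and as a result a procedure that is fed $a\xi$ plus a random guess still succeeds with probability $e^{-cM}$.
\item{$\bullet$} A successful proper procedure produces a short vector in $T$ that is correlated with $v$. If $v$ is gaussian and the gaussian average is large, this has probability much smaller than $e^{-cM}$.
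\item{$\bullet$} Any successful procedure predicts $\xi_i$ at fresh points, which is impossible when $v=0$. Hence it yields a test.
\end{description}

\section{Preliminaries} \label{sec:pre}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. The absolute constants $\kappa_0,\kappa_1,\kappa_2$ keep their values. The Euclidean norm is $|\cdot|$. We identify $t \in \R^n$ with $\inr{t,\cdot}$ and write $\|\cdot\|_v$ for the norm of $L_2(\mu_v)$, so that $\|t\|_v^2=|t|^2+\inr{v,t}^2$. Procedures are assumed to be jointly measurable, and we follow the usual conventions on the measurability of suprema and selections.

The sets $r^{-1}F_r$ decrease with $r$. Thus $H(r)$, $w(F_r)/r$ and $\rho_k(T_r)/r$ are non-increasing, and the inequality defining each fixed point holds at every $r$ above it.

We often use the fact that a $b$-Lipschitz function of $g$ has variance at most $b^2$. Also, if $p$ is a seminorm with $p(x) \leq b|x|$ and $z>0$, then the indicator of
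\begin{equation} \label{eq:test}
\{x : p(x) \geq \E p(g)+b\sqrt{2z}\}
\end{equation}
is a test of size at most $e^{-z}$, by gaussian concentration. Its power is at least $1/2$ at every $u$ in that set, because $p(u+g)+p(u-g) \geq 2p(u)$.

\begin{Theorem} \label{thm:processes}
Let ${\cal S}$ be a linear space of functions on which $\|f\|_{L_p} \leq L\sqrt{p}\|f\|_{L_2}$ for all $p \geq 2$, and let $U \subset {\cal S} \cap D$. Then
\begin{align*}
\E\sup_{f \in U}\Big|\frac{1}{N}\sum_{i=1}^N f^2(X_i)-\E f^2\Big| & \leq C(L)\Big(\frac{w(U)}{\sqrt{N}}+\frac{w^2(U)}{N}\Big), \\
\E\sup_{f \in U}\Big|\frac{1}{N}\sum_{i=1}^N W_if(X_i)\Big| & \leq C(L)\,\sigma\frac{w(U)}{\sqrt{N}}.
\end{align*}
\end{Theorem}

For the first estimate see \cite{MPT} and \cite[Theorem 5.5]{Dir}. The second follows by symmetrizing, conditioning on $(W_i)$ and applying the majorizing measures theorem \cite{LT}. The span of a convex, centrally-symmetric, $L$-subgaussian class is an admissible space ${\cal S}$.

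For a set of functions $V$, a function $f_0$ and $r>0$, let
$$
U(V,f_0,r)=\left\{\frac{f-f_0}{\max\{\|f-f_0\|_{L_2},r\}} : f \in V\right\}.
$$
The next two lemmas are a version of the argument in \cite{Men} in which all scales are treated at once.

\begin{Lemma} \label{lem:net}
If $V \subset F$ is $r$-separated and $f_0 \in F$, then $w(U(V,f_0,r)) \leq C\sqrt{H(r)}$.
\end{Lemma}

\proof Write $H=H(r)$. If $f \in F$ and $\rho \geq r$, then $(F-f) \cap 2\rho D \subset 2F_\rho$. Hence $F \cap (f+2\rho D)$ is covered by at most $e^H$ balls of radius $\rho/4$ with centres in $F$. By induction on $j \geq 0$, the set $A_j=F \cap (f_0+2^jrD)$ is covered by at most $e^{(j+1)H}$ balls of radius $r/4$. In particular, $V \cap A_j$ has at most $e^{(j+1)H}$ elements.

If $f \in V \setminus A_j$, convexity gives $f_0+2^jr(f-f_0)/\|f-f_0\|_{L_2} \in A_j$. Therefore $U(V,f_0,r)$ is covered by at most $2e^{(j+1)H}$ balls of radius $2^{-j}$. It is a subset of $D$, and Dudley's entropy bound \cite{LT} completes the proof.
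\endproof

\begin{Lemma} \label{lem:erm}
Let $V \subset {\cal S}$ and $f_0 \in {\cal S}$. Assume that $V$ contains a point within distance $6r$ of $f_0$, and that
$$
w(U(V,f_0,r)) \leq c(L)\sqrt{N}\min\{1,r/\sigma\}.
$$
Then with probability at least $0.99$, every empirical minimizer $\hat f$ in $V$, based on $N$ labelled points, satisfies $\|\hat f-f_0\|_{L_2} \leq 12r$.
\end{Lemma}

\proof By Markov's inequality, with probability at least $0.99$ the two suprema in Theorem \ref{thm:processes} are at most $1/2$ and $r/4$, respectively. Up to a term that does not depend on $f$, the empirical risk of $f \in V$ is
$$
\frac{1}{N}\sum_{i=1}^N (f-f_0)^2(X_i)-\frac{2}{N}\sum_{i=1}^N W_i(f-f_0)(X_i).
$$
Put $x=\|f-f_0\|_{L_2}$. On that event, the expression is at most $57r^2$ if $x \leq 6r$, and at least $x(x-r)/2>66r^2$ if $x>12r$.
\endproof

\section{The upper bounds} \label{sec:upper}

Since $H \geq 1$, the condition $H(r) \leq cN$ allows us to assume that $N$ and $M$ exceed a large constant. We reserve $\lceil N/2 \rceil$ labelled points for ERM. Another $m=\lfloor M/2 \rfloor$ points, renamed $X_1,\dots,X_m$, are used without labels to select the set in which ERM is performed.

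\subsection{Proper procedures}

\noindent{\bf Proof of Theorem \ref{thm:general}.} Let $\|f\|_{\rm emp}^2=m^{-1}\sum_{i \leq m}f^2(X_i)$. The procedure is ERM in a maximal subset $V \subset F$ that is $4r$-separated for $\|\cdot\|_{\rm emp}$; if $V$ is infinite it returns $0$.

By Theorem \ref{thm:processes} for $r^{-1}F_r$, with probability at least $0.99$,
$$
\sup_{f \in F_r}\left|\|f\|_{\rm emp}^2-\|f\|_{L_2}^2\right| \leq r^2/2.
$$
On this event, every $f \in F_r$ has $\|f\|_{\rm emp}<2r$, and by homogeneity every $f \in F \setminus F_r$ has $\|f\|_{L_2} \leq \sqrt{2}\|f\|_{\rm emp}$. Apply these facts to $(f-f')/2$ for $f,f' \in F$. They show that in $L_2(\mu)$ the set $V$ is $r$-separated, hence finite, and is a $6r$-cover of $F$. Lemmas \ref{lem:net} and \ref{lem:erm} now give the claim.

If $\mu$ is known, let $V$ be a maximal $r$-separated subset of $F$ in $L_2(\mu)$ and use the same two lemmas.
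\endproof

\noindent{\bf Proof of the upper bounds in Theorem \ref{thm:proper} and in \eqref{eq:known}.} Under every $\mu_v$, the class is $L$-subgaussian for an absolute constant $L$. The set $A=\{t \in T : \|t\|_v \leq 8r\}$ is contained in $T_{8r} \subset 8T_r$, and $|\inr{v,t}| \leq 8r$ on $A$. Its gaussian average in $L_2(\mu_v)$ is therefore at most $8w(T_r)+8r$.

Cover $T_{8r}$ by at most $e^{4H(r)}$ Euclidean balls of radius $r/4$, as in Lemma \ref{lem:net}, and divide $[-8r,8r]$ into $32$ equal intervals. Two points of $A$ that share a ball, and whose values of $\inr{v,\cdot}$ share an interval, are at $\|\cdot\|_v$-distance less than $r$. So the local entropy in $L_2(\mu_v)$ at the level $8r$ is at most $8H(r)$.

It follows that if $r>\max\{\gamma(c_4N),r_Q(c_4M)\}$ and $c_4$ is small enough, then \eqref{eq:conditions} holds at the level $8r$ for every $\mu_v$. The first condition requires only $r>\gamma(c_4N)$.
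\endproof

\subsection{Unrestricted procedures}

Fix $r>\max\{\gamma(c_4N),d_Q(M)\}$ and put $\|u\|_*=h_{T_r}(u)/r$. There is a test $\phi$ of size at most $e^{-M}$ whose power is at least $1/2$ whenever $\|u\|_* \geq 4\sqrt{M}$. We turn $\phi$ into a Lipschitz statistic, and then use its gradient to find a direction that is correlated with $v$. Below, $g'$ is an independent copy of $g$ and $\Phi$ is the standard normal distribution function.

\begin{Lemma} \label{lem:statistic}
There is a smooth, $1$-Lipschitz function $S:\R^n \to \R$ such that for every $u$,
$$
\E S(u+g)-\E S(g) \geq \|u\|_*/16-\sqrt{M}.
$$
\end{Lemma}

\proof For $j \geq 0$ let
$$
\psi_j(x)=\E\,\phi\left(\frac{x+2^jg'}{\sqrt{1+4^j}}\right) \in (0,1), \qquad R_j=2^j\,\Phi^{-1}\circ\psi_j.
$$
The Neyman--Pearson lemma gives $\psi_j(x') \leq \Phi(\Phi^{-1}(\psi_j(x))+2^{-j}|x-x'|)$, so $R_j$ is $1$-Lipschitz. (This smoothing property is well known; see \cite{BL}.)

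Let $\|u\|_* \geq 2^{j+3}\sqrt{M}$. Then $\E\psi_j(g) \leq e^{-M}$ and $\E\psi_j(u+g) \geq 1/2$. Hence $\psi_j(g) \leq 2e^{-M}$ with probability at least $1/2$, and $\psi_j(u+g) \geq 1/4$ with probability at least $1/3$. Both $R_j(g)$ and $R_j(u+g)$ are within $2$ of their means with probability at least $3/4$. As $M$ is large,
$$
\E R_j(u+g)-\E R_j(g) \geq 2^j\left(-\Phi^{-1}(2e^{-M})-5\right) \geq 2^j(\sqrt{M}+1).
$$

Set $S_0=\sup_{j \geq 0}(R_j-\E R_j(g)-2^j)_+$. Since $(y-b)_+ \leq y^2/(4b)$ for $b>0$, we have $\E S_0(g) \leq \sum_j 2^{-j}/4=1/2$. Thus $S_0$ is finite and $1$-Lipschitz. If $\|u\|_* \geq 8\sqrt{M}$, the largest admissible $j$ gives $\E S_0(u+g) \geq 2^j\sqrt{M} \geq \|u\|_*/16$. Otherwise, $\E S_0(u+g) \geq 0 \geq \|u\|_*/16-\sqrt{M}/2$. A sufficiently fine mollification of $S_0$ has the required properties.
\endproof

\begin{Lemma} \label{lem:direction}
There is a function $\hat\theta$ of $X_1,\dots,X_m$, with values in $B_2^n$, such that for every $v$, with probability at least $0.99$,
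$$
\|v\|_* \leq 16|\inr{\hat\theta,v}|+160.
$$
\end{Lemma}

\proof We use the rotation argument of Maurey and Pisier \cite{Pis}. Put $x_\alpha=x\cos\alpha+g'\sin\alpha$ and
$$
\theta(x)=\E_{g'}\int_0^{\pi/2}\nabla S(x_\alpha)\sin\alpha \, d\alpha \in B_2^n.
$$
For $x=u+g$, integrating the derivative of $\alpha \mapsto S(x_\alpha)$ gives
$$
\Delta:=S(x)-\E S(g)-\inr{\theta(x),u}=\E_{g'}\int_0^{\pi/2}\inr{\nabla S(x_\alpha),g\sin\alpha-g'\cos\alpha}\,d\alpha.
$$
The vector $g\sin\alpha-g'\cos\alpha$ is standard gaussian and independent of $x_\alpha$. By Jensen's inequality, $\E e^{\lambda\Delta} \leq e^{\pi^2\lambda^2/8}$ for all $\lambda$, and so $\Pr(\Delta>3\sqrt{M}) \leq e^{-M}$.

Use \eqref{eq:factor} and condition on $(\xi_i)$. For $\eps \in \{-1,1\}^m$ let
$$
x^\eps=\frac{1}{\sqrt{m}}\sum_{i=1}^m\eps_iX_i, \qquad \beta_\eps=\frac{1}{\sqrt{m}}\sum_{i=1}^m\eps_i\xi_i, \qquad \beta=\max_\eps\beta_\eps=\frac{1}{\sqrt{m}}\sum_{i=1}^m|\xi_i|.
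$$
Then $x^\eps$ is distributed as $\beta_\eps v+g$. Let $\hat\eps$ maximize $S(x^\eps)$ and set $\hat\theta=\theta(x^{\hat\eps})$.

As $M$ is large, the following three events hold together with probability at least $0.99$. First, by the union bound, $\Delta \leq 3\sqrt{M}$ for all the $2^m$ pairs $(x,u)=(x^\eps,\beta_\eps v)$. Second, by Lemma \ref{lem:statistic} and Chebyshev's inequality, the choice $\eps_i={\rm sign}(\xi_i)$ satisfies $S(x^\eps)-\E S(g) \geq \beta\|v\|_*/16-2\sqrt{M}$. Third, $\beta \geq \sqrt{M}/2$. On these events,
$$
\beta|\inr{\hat\theta,v}| \geq \inr{\hat\theta,\beta_{\hat\eps}v} \geq \beta\|v\|_*/16-5\sqrt{M} \geq \beta(\|v\|_*/16-10).
$$
\endproof

\noindent{\bf Proof of the upper bound in Theorem \ref{thm:all}.} Let $V_0$ be a maximal $r$-separated subset of $T$ in the Euclidean metric. The procedure is ERM in the compact set
$$
V=\{t+b\hat\theta : t \in V_0, \ |b| \leq 32r\}.
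$$
Condition on a sample $X_1,\dots,X_m$ for which Lemma \ref{lem:direction} holds, and let $t_0 \in T$ be the target. Write $t_0=t_1+s$ with $t_1 \in V_0$ and $|s| \leq r$. Then $s \in 2T_r$, so $|\inr{v,s}| \leq 32r|\inr{\hat\theta,v}|+320r$. Hence some $|b| \leq 32r$ satisfies $|\inr{v,s-b\hat\theta}| \leq 320r$, and
$$
\|t_0-t_1-b\hat\theta\|_v \leq 33r+320r \leq 6 \cdot 60r.
$$

For $z=t+b\hat\theta-t_0 \in V-t_0$ one has $\max\{\|z\|_v,60r\} \geq \frac{1}{2}\max\{|t-t_0|,r\}$. The canonical gaussian process of $L_2(\mu_v)$ is $G_z=\inr{g,t-t_0}+b\inr{g,\hat\theta}+\xi_0\inr{v,z}$, with $\xi_0$ an independent standard gaussian variable. Bounding the three terms separately, the gaussian average of $U(V,t_0,60r)$ in $L_2(\mu_v)$ is at most
$$
2w(U(V_0,t_0,r))+2 \leq C\sqrt{H(r)},
$$
where Lemma \ref{lem:net} is applied in the Euclidean metric. Lemma \ref{lem:erm} at the level $60r$ gives an accuracy of $(720r)^2$.
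\endproof

\section{The lower bounds} \label{sec:lower}

A procedure can discard labels and can add noise of its own. So for the bounds involving $r_Q$ and $d_Q$ it is enough to consider noise-free data in which all $M$ points are labelled.

Let $\Gamma$ be the matrix with rows $X_1,\dots,X_M$. By \eqref{eq:factor}, $\Gamma=Z+\xi v^\top$, where $Z$ has rows $Z_i$ and $\xi=(\xi_i)_{i=1}^M$. The labels of the target $t$ are $\Gamma t$. We write $\Psi(\Gamma,y)$ for the output of a procedure on the labels $y$; its seed $\omega$ is suppressed in the notation.

\subsection{Guessing the labels}

The first lemma shows that a convex set with large local entropy generates its own noise. It combines a superposition of packings at geometric scales, as used for sparse recovery in \cite{DIPW}, with Kaufman's energy method for projections \cite{Kau}.

\begin{Lemma} \label{lem:noise}
If $H(\eta) \geq 5M$, there is a random vector $s \in T_\eta$, independent of all other variables, with the following property. For every $v$, the conditional law of $\Gamma s$ given $\Gamma$ almost surely has a density $p_\Gamma$, and
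$$
\E\int_{\R^M}p_\Gamma^2 \leq 2(11/\eta)^M.
$$
\end{Lemma}

\proof Let $t_0,t_1,\dots$ be independent and uniform on an $\eta/8$-separated subset of $T_\eta$ with at least $e^{5M} \geq 128^M$ elements. Put $s=\frac{63}{64}\sum_{j \geq 0}64^{-j}t_j \in T_\eta$, and let $s'$ be an independent copy of $s$. The probability that the two sequences first differ at the index $j$ is at most $128^{-jM}$, and in that case
$$
|s-s'| \geq 64^{-j}\left(\frac{63}{64}\cdot\frac{\eta}{8}-\frac{2\eta}{64}\right) \geq 64^{-j}\frac{\eta}{11}.
$$
Hence $\E|s-s'|^{-M} \leq 2(11/\eta)^M$. If $\chi_\Gamma$ is the conditional characteristic function of $\Gamma s$, then
$$
\E\int|\chi_\Gamma(y)|^2dy=\E\int e^{-|y|^2\|s-s'\|_v^2/2}dy \leq (2\pi)^{M/2}\,\E|s-s'|^{-M}.
$$
The claim follows from Plancherel's theorem.
\endproof

For this vector $s$, define the seminorm $q(x)=(\E_s\inr{x,s}^2)^{1/2}$. It satisfies $q(x) \leq \eta|x|$ and $\E q^2(g) \leq \eta^2$. Let $\zeta$ be uniform on the ball $B=10\eta\sqrt{M}B_2^M$ and independent of all other variables.

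\begin{Lemma} \label{lem:guess}
There is an absolute constant $\kappa_0$ for which the following holds. Let $H(\eta) \geq 5M$ and $q(v) \leq \eta$. Assume that under $\mu_v$ the procedure $\Psi$ has accuracy $r^2$ for all targets in $T$. Let $t_0 \in \frac{1}{2}T_\eta$, put $a=\inr{v,t_0}$ and set
$$
{\cal G}=\{z \in B : \|\Psi(\Gamma,a\xi+z)-t_0\|_v \leq r+\eta/100\}.
$$
Then with probability at least $4/5$ with respect to $(\Gamma,\xi,\omega)$, one has $\Pr_\zeta(\zeta \in {\cal G}) \geq e^{-\kappa_0M}$.
\end{Lemma}

\proof Let $\delta=10^{-3}$, consider the random target $t=t_0+\delta s \in T$, and put
$$
y=\Gamma t-a\xi=Zt_0+\delta\Gamma s.
$$
We have $\E\|s\|_v^2 \leq 2\eta^2$, and therefore $\E|y|^2 \leq M\eta^2$. By Markov's inequality, $\Pr(\|\delta s\|_v>\eta/100) \leq 0.02$ and $\Pr(y \notin B) \leq 0.01$. Since $\|\Psi(\Gamma,\Gamma t)-t\|_v \leq r$ with probability at least $7/8$, it follows that $\Pr(y \in {\cal G}) \geq 0.84$.

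Given $(\Gamma,\xi,\omega)$, the set ${\cal G}$ is fixed and $y$ is a translate of $\delta\Gamma s$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:noise}, if $c$ is small enough then
$$
\Pr\left(y \in {\cal G}, \ {\rm vol}({\cal G}) \leq (c\eta)^M\right) \leq \left((c\eta)^M \cdot 2\Big(\frac{11}{\delta\eta}\Big)^M\right)^{1/2} \leq 0.04.
$$
Thus ${\rm vol}({\cal G})>(c\eta)^M$ with probability at least $4/5$, while ${\rm vol}(B) \leq (C\eta)^M$.
\endproof

Set $\kappa_1=\kappa_0+5$.

\begin{Lemma} \label{lem:local}
If $\Psi$ has accuracy $r^2$ under $\mu_0$ for all targets in $T$, then $\gamma_Q(\kappa_1M) \leq 50r$.
\end{Lemma}

\proof Otherwise $H(\eta)>\kappa_1M$ for $\eta=50r$. Let $(t_i)$ be an $\eta/16$-separated subset of $\frac{1}{2}T_\eta$ of cardinality $e^{H(\eta)}$. By Lemma \ref{lem:guess} with $v=0$, each of the events $\{\|\Psi(\Gamma,\zeta)-t_i\|_0 \leq 0.03\eta\}$ has probability at least $\frac{4}{5}e^{-\kappa_0M}$. These events are disjoint, so $H(\eta) \leq \kappa_0M+1$, a contradiction.
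\endproof

\noindent{\bf Proof of the lower bounds in terms of $\gamma$.} Consider any procedure with accuracy $r^2$ in the original problem, even one that is told $v$. When $v=0$, the unlabelled points and the noise can be generated from the seed. So Lemma \ref{lem:local} with $M=N$ gives $\gamma_Q(\kappa_1N) \leq 50r$.

The bound in terms of $\gamma_M$ is standard. Let $0<\rho<\gamma_M(100N)$, so that $N\rho^2/\sigma^2<H(\rho)/100$. If $H(\rho) \geq 10$, Fano's inequality for $\mu_0$ and a largest $\rho/8$-separated subset of $T_\rho$ gives $r \geq \rho/16$. If $H(\rho)<10$, choose $t \in T$ and $v$ with $\|t\|_v=\rho$. The Kullback--Leibler divergence between the data for $t$ and for $-t$ is $2N\rho^2/\sigma^2 \leq 1/5$, and Pinsker's inequality gives $r \geq \rho$.

This proves the bound $c_1\gamma^2(c_2N)$ in \eqref{eq:known} and in both theorems.
\endproof

For the rest of the section, $\Psi$ has accuracy $r^2$ for all $v$ and all targets in $T$. Put
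$$
\eta=\gamma_Q(\kappa_1M)/2 \leq 25r.
$$
Assume first that $\eta>0$. Then $H(\eta)>5M$, so Lemma \ref{lem:guess} applies, and $r+\eta/100 \leq 2r$. Also, $H(4\eta) \leq \kappa_1M$. For $R \geq 100r$, let $V_R$ be a maximal $4\eta$-separated subset of $T_R$. Maximality, and Lemma \ref{lem:net} with $f_0=0$, give
\begin{equation} \label{eq:decomp}
T_R \subset V_R+4T_\eta \qquad {\rm and} \qquad w(V_R) \leq \kappa_2R\sqrt{M}.
\end{equation}
If $\eta=0$, the same estimate holds for arbitrarily fine nets, and $w(T_R) \leq \kappa_2R\sqrt{M}$ for all $R>0$. Then $r_Q(k)=d_Q(k)=0$ for $k \geq \kappa_2^2M$ and there is nothing to prove. We therefore assume that $\eta>0$.

\subsection{Proper procedures}

\noindent{\bf Proof of the lower bound in Theorem \ref{thm:proper}.} Let $\Psi$ be proper and put $\ell=w(T_\eta)$. It suffices to show that $\ell \leq Kr\sqrt{M}$ for an absolute constant $K$, because \eqref{eq:decomp} then gives $r_Q(CM) \leq 100r$.

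Assume that $\ell>Kr\sqrt{M}$ with $K$ large. By \eqref{eq:decomp}, $w(T_{100r}) \leq 5\ell$. Set
$$
\tau=\frac{10^{-3}}{\sqrt{M}}, \qquad a=\frac{\tau\ell}{4}, \qquad v=\tau g, \qquad \hat t=\Psi(\Gamma,a\xi+\zeta),
$$
where $g$ is independent of $(Z,\xi,\zeta,\omega)$. The number $a$ is not random, and $a \geq 4r$.

We have $\Pr(h_{T_\eta}(v)<2a) \leq 4\eta^2/\ell^2$ and $\Pr(q(v)>\eta) \leq \tau^2$. So with probability at least $0.9$, $q(v) \leq \eta$ and there is some $t_0 \in \frac{1}{2}T_\eta$ with $\inr{v,t_0}=a$. For every such $v$ we apply Lemma \ref{lem:guess}. If $\zeta \in {\cal G}$ then $\|\hat t-t_0\|_v \leq 2r$, and since $\hat t \in T$,
\begin{equation} \label{eq:success}
\hat t \in T_{100r} \qquad {\rm and} \qquad \inr{v,\hat t} \geq a/2.
\end{equation}
Thus, with probability at least $0.72$ with respect to $(v,\Gamma,\xi,\omega)$, the $\zeta$-probability of \eqref{eq:success} is at least $e^{-\kappa_0M}$.

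Given $(\Gamma,\xi,\zeta,\omega)$, the vector $v$ is gaussian, with covariance at most $\tau^2I$ and with mean
$$
\bar v=\frac{\tau^2\,\Gamma^\top\xi}{1+\tau^2|\xi|^2}.
$$
Given only $\xi$, the vector $\bar v$ is centred gaussian with covariance $\tau^4|\xi|^2(1+\tau^2|\xi|^2)^{-1}I$. Therefore
$$
\E h_{T_{100r}}(\bar v) \leq \tau^2\sqrt{M} \cdot 5\ell=a/50,
$$
and $h_{T_{100r}}(\bar v) \leq a/4$ with probability at least $0.92$. This event does not involve $\zeta$. Combining it with \eqref{eq:success},
$$
\Pr\left(|\hat t| \leq 100r, \ \inr{v-\bar v,\hat t} \geq a/4\right) \geq \frac{1}{2}e^{-\kappa_0M}.
$$
On the other hand, $\hat t$ is a function of $(\Gamma,\xi,\zeta,\omega)$. Conditioning on these variables shows that the same probability is at most
$$
\exp\left(-\frac{(a/4)^2}{2\tau^2(100r)^2}\right) \leq \exp(-cK^2M).
$$
For a large enough $K$ this is a contradiction.
\endproof

\subsection{Unrestricted procedures}

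\noindent{\bf Proof of the lower bound in Theorem \ref{thm:all}.} Let $k \geq KM$ for a large absolute constant $K$, and set
$$
M'=\lceil 2k \rceil, \qquad m=M+M' \leq 3k, \qquad a=1500r, \qquad R=10^5r.
$$
We will show that $\rho_k(T_R) \leq 3R\sqrt{k}$, and so $d_Q(k) \leq R$.

\vskip0.2cm
\noindent{\it Step 1: predicting the factor.} Consider $m$ pairs $(X_i,\xi_i)$ as in \eqref{eq:factor}. Let $\hat f$ be the output of $\Psi$ on the data $(X_i,a\xi_i+\zeta_i)_{i \leq M}$. Let ${\cal A}$ be the event, determined by the $m$ pairs and by $\omega$, that the $\zeta$-probability of
\begin{equation} \label{eq:predict}
\sum_{i=M+1}^m(\hat f(X_i)-a\xi_i)^2 \leq \frac{a^2M'}{100}
\end{equation}
is at least $\frac{1}{2}e^{-\kappa_0M}$.

If $v=0$, then $(\xi_i)_{i>M}$ is independent of $(\hat f(X_i))_{i>M}$. A volume estimate shows that a ball of radius $\sqrt{M'}/10$ in $\R^{M'}$ has gaussian measure at most $(e/100)^{M'/2} \leq e^{-M'}$. By Markov's inequality,
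\begin{equation} \label{eq:null}
\Pr({\cal A}) \leq 2e^{\kappa_0M-2k} \qquad \mbox{if } v=0.
\end{equation}

Now let $q(v) \leq \eta$ and $h_{T_\eta}(v) \geq 2a$, and choose $t_0 \in \frac{1}{2}T_\eta$ with $\inr{v,t_0}=a$. Condition on the first $M$ pairs and on $\omega$, within the event of Lemma \ref{lem:guess}. For a fixed $\zeta \in {\cal G}$ and $i>M$, the variable
$$
\hat f(X_i)-a\xi_i=\big(\hat f(X_i)-\inr{t_0,X_i}\big)+\inr{t_0,Z_i}
$$
has $L_2$ norm at most $2r+\eta/2 \leq 15r$. So \eqref{eq:predict} fails with probability at most $0.01$. By Fubini's theorem and Markov's inequality, with probability at least $0.98$ it holds on at least half of the volume of ${\cal G}$. Hence
\begin{equation} \label{eq:alt}
\Pr({\cal A}) \geq 3/4 \qquad \mbox{if } q(v) \leq \eta \mbox{ and } h_{T_\eta}(v) \geq 2a.
\end{equation}

\vskip0.2cm
\noindent{\it Step 2: simulating the sample.} Given $x \in \R^n$, draw independently a standard gaussian vector $\xi \in \R^m$, a standard gaussian $m \times n$ matrix $Z'$ and a seed $\omega$. If $|\xi|^2 \leq 4m$, let $X_1,\dots,X_m$ be the rows of
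$$
\frac{\xi x^\top}{2\sqrt{m}}+\left(I-\frac{\xi\xi^\top}{4m}\right)^{1/2}Z'.
$$
Let $\phi_1(x)$ be the probability that $|\xi|^2 \leq 4m$ and that ${\cal A}$ occurs.

If $x=u+g$ then, given $\xi$, the columns of this matrix are independent gaussian vectors with covariance $I$. Its mean is $\xi v^\top$ for $v=u/(2\sqrt{m})$. The rows therefore have exactly the conditional law given by \eqref{eq:factor}. Since $\Pr(|\xi|^2>4m) \leq 1/4$, \eqref{eq:null} and \eqref{eq:alt} show that $\phi_1$ has size at most $2e^{\kappa_0M-2k}$, and has power at least $1/2$ whenever
\begin{equation} \label{eq:power}
q(u) \leq 2\eta\sqrt{m} \qquad {\rm and} \qquad h_{T_\eta}(u) \geq 4a\sqrt{m}.
\end{equation}

\vskip0.2cm
\noindent{\it Step 3: the remaining alternatives.} Apply \eqref{eq:test} with $z=2k$ to the seminorms $q$ and $h_{V_R}$. This gives tests $\phi_2$ and $\phi_3$ of size at most $e^{-2k}$. The first has power at least $1/2$ when $q(u) \geq 2\eta\sqrt{m}$. By \eqref{eq:decomp}, and since $K$ is large, the second has power at least $1/2$ when $h_{V_R}(u) \geq \frac{5}{2}R\sqrt{k}$.

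Let $h_{T_R}(u) \geq 3R\sqrt{k}$. If neither of these two conditions holds, then by \eqref{eq:decomp},
$$
h_{T_\eta}(u) \geq R\sqrt{k}/8 \geq 4a\sqrt{m},
$$
and $u$ satisfies \eqref{eq:power}. Thus $\max\{\phi_1,\phi_2,\phi_3\}$ has power at least $1/2$ at $u$. Its size is at most $2e^{\kappa_0M-2k}+2e^{-2k} \leq e^{-k}$.
\endproof

\section{Some Remarks} \label{sec:remarks}

We first compute the parameters for an ellipsoid $T$ with semi-axes $a_1 \geq \dots \geq a_n>0$. Put
$$
b_j=\min\{a_j,r\}, \qquad \Lambda_p(r)=\sum_{j=1}^n(b_j/r)^p.
$$
The set $T_r$ contains the ellipsoid with semi-axes $(b_j)$, and is contained in $\sqrt{2}$ times that ellipsoid. Hence $w^2(T_r)/r^2 \sim \Lambda_2(r)$. A volumetric estimate gives
$$
c\,\#\{j : a_j \geq r\} \leq H(r) \leq 1+C\,\#\{j : a_j \geq r/32\}.
$$
The detection radius is found by the classical arguments of minimax testing \cite{IS}.

\begin{Lemma} \label{lem:ellipsoid}
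Let $k \geq 20$. If $\Lambda_4(r) \leq k/4$ then $d_Q(k) \leq r$. If $\Lambda_4(r)>81k$ then $d_Q(k) \geq r$.
\end{Lemma}

\proof In the first case, reject when $\sum b_j^2(x_j^2-1) \geq 3kr^2$. The size is at most $e^{-k}$, by the inequality of Laurent and Massart \cite{LaM},
$$
\Pr\Big(\sum b_j^2(g_j^2-1) \geq 2\big(k\sum b_j^4\big)^{1/2}+2k\max b_j^2\Big) \leq e^{-k}.
$$
If $h_{T_r}(u) \geq 3r\sqrt{k}$, the statistic has mean $Q=\sum b_j^2u_j^2 \geq 9kr^2/2$ and variance at most $5r^2Q$. By Chebyshev's inequality the power is at least $1-10/k \geq 1/2$.

In the second case, let $u_j=\pm b_j(k/\sum_i b_i^4)^{1/4}$ with independent random signs. Then $h_{T_r}(u) \geq r(k\Lambda_4(r))^{1/4}>3r\sqrt{k}$. The likelihood ratio of $u+g$ relative to $g$ has second moment $\prod\cosh(u_j^2) \leq e^{k/2}$. So a test of size at most $e^{-k}$ has average power at most $e^{-k/4}<1/2$.
\endproof

Let $M=N$, and consider the ellipsoids generated by the first $n$ terms of a fixed non-increasing sequence. These estimates show that, as $N \to \infty$, the error tends to zero uniformly in $n$ exactly when $a_j \to 0$ for $\cE_{\rm known}$, when $\sum a_j^4<\infty$ for $\cE_{\rm all}$, and when $\sum a_j^2<\infty$ for $\cE_{\rm prop}$. For $a_j=j^{-\alpha}$, $\sigma=0$ and $C(\alpha) \leq N \leq c(\alpha)n$, the errors have the following orders, up to constants that depend on $\alpha$:
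$$
\begin{array}{c|ccc}
 & 0<\alpha<1/4 & 1/4<\alpha<1/2 & \alpha>1/2 \\ \hline
\cE_{\rm known} & N^{-2\alpha} & N^{-2\alpha} & N^{-2\alpha} \\
\cE_{\rm all} & (n^{1-4\alpha}/N)^{1/2} & N^{-2\alpha} & N^{-2\alpha} \\
\cE_{\rm prop} & n^{1-2\alpha}/N & n^{1-2\alpha}/N & N^{-2\alpha}
\end{array}
$$

For $T=B_2^n$ and $20 \leq M \leq cn$ one has $d_Q^2(M) \sim \sqrt{n/M}$ and $r_Q^2(M) \sim n/M$. These are the two familiar scales of $|v|^2$ in principal component analysis \cite{Paul}. At the first, the spike separates from the bulk of the spectrum. At the second, the leading sample eigenvector has a constant correlation with $v$. One may view $d_Q$ and $r_Q$ as the versions of these thresholds for a general convex body.

\vskip0.3cm

Next, let $T=B_p^n$ for a fixed $1<p<2$, and fix $\sigma$ and a small accuracy. For $r \leq 1$, $H(r) \leq C(p,r)\log n$ by \cite{Sch}, so $O(\log n)$ labelled points suffice when $v$ is known. Since $rn^{-1/p}B_\infty^n \subset T_r \subset B_p^n$, the average $w(T_r)$ is of order $n^{1-1/p}$ for a fixed $r$. By Theorem \ref{thm:proper}, a proper learner who does not know $v$ still needs only $O(\log n)$ labels, but order $n^{2-2/p}$ points are necessary and sufficient.

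An unrestricted learner needs at least $c(p)n^{p-1}$ points. To see this, let $20 \leq k \leq n$, and let $u$ have independent, symmetric, $\{0,\pm1\}$-valued coordinates with $\Pr(u_j \neq 0)=\sqrt{k/2n}$. The second moment of the likelihood ratio is at most $e^{k/2}$, so a test of size at most $e^{-k}$ has average power less than $1/4$. With probability at least $1/2$, $u$ has at least $\sqrt{nk/8}$ nonzero coordinates. As $T_1=B_p^n$, it follows that $\rho_k(T_1) \geq (nk/8)^{(1-1/p)/2}$. Hence $d_Q(k) \geq 1$ when $k \leq c(p)n^{p-1}$.

\subsection{The role of the version space}

The version space is the set of functions in $F$ that agree with $f_0$ on the sample. Its diameter is often of the order of $r_Q$, and is used as a lower bound on the error in \cite{LM} and in Theorem 4.2 of the April 2015 version of \cite{Men}. This might suggest that Theorem \ref{thm:proper} requires no uncertainty about the design. However, when the target is fixed before the sample is drawn, the diameter is not a lower bound in general.

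Indeed, let $T=[-1,1] \times \eps B_2^{n-1}$, $v=0$ and $\sigma=0$. Fix $N$ and $\eps$, and let $n \to \infty$. With probability tending to one, $\Gamma$ maps $\{0\} \times \eps B_2^{n-1}$ onto a set containing $(\eps\sqrt{n}/2)B_2^N$. So for every fixed target, with probability tending to one, the version space contains points with first coordinate $1$ and points with first coordinate $-1$. Yet least squares on $[-1,1] \times \{0\}$ has accuracy $C\eps^2$.

This is why we proved Lemma \ref{lem:local} directly. A learner who knows the metric can ignore most of the version space, because it fits the data through directions that are known to be short. When $v$ is unknown, any of those directions may be the one that carries the signal.

\end{document}
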